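# A short proof of uniqueness and convergence for the discounted Steiner point

Claude

*Autonomous unpublished manuscript*

**Abstract** A discounted Steiner point is a junction that joins three terminals so as to maximize the Net Present Value (NPV) of the resulting tree. For straight edges built in a fixed order, Sirinanda, Brazil, Grossman, Rubinstein and Thomas gave an iterative algorithm for locating it. Their main result is that the point is unique and the algorithm converges, provided that the geometric mean of two of the terminal distances is below about $5.80\,D/\ln r$. Here $D$ is the development rate and $r-1$ is the discount rate.

We give a short, self-contained proof in which one application of the intermediate value theorem replaces the trigonometric derivative estimate and the geometric monotonicity argument. The proof needs only the weaker assumption that the harmonic mean of the same distances is below $6D/\ln r$. Under this assumption it also justifies the algorithm's tests for a junction at a terminal.

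**Keywords** Network optimization · Net Present Value · Steiner points · Fixed point iteration

## 1 Introduction

When a network takes years to build, the shortest design need not be the most valuable, because a longer one may bring in revenue sooner. Underground mining is an example. Tunnels from a portal $p_0$ branch at a junction, reach an ore body at $p_1$, and only later reach a second one at $p_2$. The junction should be placed to maximize the sum of the discounted cash flows, the Net Present Value (NPV).

Without discounting this is the classical Steiner problem [1], whose use in mine design is described in [2]. Sirinanda *et al* [3,4] introduced the discounted problem, and later extended it to gradient constraints [5] and to several junctions [6]. The main result of [3] is that the optimal junction is unique, and that their *discounted Steiner point algorithm* (DSPA) converges to it, whenever

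$$\sqrt{d_0d_1}<\frac{3}{4\beta}\,\frac{D}{\ln r},\qquad \beta=\max_{x>2}\frac{x-2}{x\sqrt{x^2-1}}. \tag{1}$$

Here $d_0=|p_0p_2|$, $d_1=|p_1p_2|$, $D$ is the development rate and $r-1$ is the discount rate. The only proof we know is the one in [3, Section 5]. It differentiates a formula for an edge length in terms of the junction angle, and bounds the derivative on one side by a chain of half-angle estimates. It then finds the sign of the derivative from two intersecting circles, and obtains $\beta$ from a cubic equation.

We do not differentiate that formula. We compare an arbitrary angle directly with the optimal one, by sharing the difference between the two triangles that meet along the last edge (Lemma 3). This gives the result whenever

$$H<\frac{6D}{\ln r},\qquad H=\frac{2d_0d_1}{d_0+d_1}. \tag{2}$$

Condition (1) implies (2), since $H\le\sqrt{d_0d_1}$ and the choice $x=4$ shows that $\beta>1/8$.

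The model, the algorithm, the critical angles, Theorem 1 and formula (5) come from [3], as does the plan of estimating the two halves of an iteration separately. Lemma 2 uses the classical vertex argument for the weighted Fermat problem; see Kuhn [7]. Everything we need is proved below.

Section 2 sets up the problem and Section 3 treats junctions at a terminal. Section 4 recalls the algorithm, and Section 5 proves the main result, Theorem 2. Section 6 gives examples and Section 7 concludes.

## 2 Problem formulation

Let $p_0,p_1,p_2$ be distinct points in space. Put $d_2=|p_0p_1|$, and let $\lambda,\mu,\nu$ be the angles of the possibly flat triangle $p_0p_1p_2$ at $p_0,p_1,p_2$, respectively. For a junction $s$, write $l_i=|sp_i|$ and, if $s\ne p_i$, $\mathbf u_i=(s-p_i)/l_i=\nabla l_i$.

The edges $p_0s$, $sp_1$, $sp_2$ are built in that order, at speed $D>0$ and at cost $C>0$ per unit length. A value $V_i>0$ is received when $p_i$ is reached ($i=1,2$). With $r\ge1$ and $a=(\ln r)/D$,

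$$NPV(s)=V_1e^{-a(l_0+l_1)}+V_2e^{-a(l_0+l_1+l_2)}-C\int_0^{l_0+l_1+l_2}e^{-ax}\,dx .$$

A *discounted Steiner point* is a maximizer of this function. Define

$$k=\frac{aV_1}{aV_2+C},\qquad w(t)=\frac1{1+ke^{at}},\qquad \Theta(t)=\arccos\left(-\frac{w(t)}2\right).$$

Every value of $\Theta$ is an obtuse angle in the interval $I=[\pi/2,\,2\pi/3]$. We have

$$\left(\frac{\partial NPV}{\partial l_0},\frac{\partial NPV}{\partial l_1},\frac{\partial NPV}{\partial l_2}\right)=-K\,\bigl(1,\,1,\,w(l_2)\bigr), \tag{3}$$

where $K=(aV_2+C)e^{-a(l_0+l_1+l_2)}/w(l_2)>0$. Thus the NPV decreases in each $l_i$, and all sufficiently distant points are worse than $p_0$. By continuity, a discounted Steiner point exists.

**Theorem 1** *If a discounted Steiner point $s$ is not a terminal, then the terminals are not collinear, $s$ is interior to their triangle, and*

$$\angle p_0sp_2=\angle p_1sp_2=\Theta(l_2). \tag{4}$$

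*Proof* By (3), $\mathbf u_0+\mathbf u_1+w\mathbf u_2=0$, where $w=w(l_2)$. Hence $|\mathbf u_i+w\mathbf u_2|^2=1$ for $i=0,1$. This says $\mathbf u_i\cdot\mathbf u_2=-w/2$, which is (4). The vector equation also expresses $s$ as a convex combination of the terminals with positive coefficients, and $\mathbf u_0$, $\mathbf u_2$ are not parallel. The other claims follow. □

For non-collinear terminals and $\theta\in I$, put

$$L(\theta)=\frac{d_0d_1\,|\sin(2\theta+\nu)|}{\sin\theta\,\sqrt{d_0^2+d_1^2+2d_0d_1\cos(2\theta+\nu)}}. \tag{5}$$

The denominator is positive because $\pi<2\theta+\nu<3\pi$. The next lemma gives a way to evaluate $L$.

**Lemma 1** *Let the terminals be non-collinear and let $\theta\in I$. If real numbers $g_0,g_1,h$ satisfy*

$$g_0+g_1=2\pi-\nu-2\theta,\qquad d_0\sin g_0=d_1\sin g_1=h,$$

*then $L(\theta)\sin\theta=|h|$.*

*Proof* Put $R=d_0\cos g_0+d_1\cos g_1$. Then $hR=d_0d_1\sin(g_0+g_1)$ and

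$$R^2=R^2+(d_0\sin g_0-d_1\sin g_1)^2=d_0^2+d_1^2+2d_0d_1\cos(g_0+g_1).$$

Substitute these into (5). □

Let $s$ be as in Theorem 1. Write $\hat\theta$ for the angle (4), and $\gamma_i=\angle sp_ip_2$ for $i=0,1$. The angle sums and the sine rule in the triangles $p_0sp_2$ and $p_1sp_2$ give

$$\gamma_0+\gamma_1=2\pi-\nu-2\hat\theta,\qquad d_0\sin\gamma_0=d_1\sin\gamma_1=l_2\sin\hat\theta. \tag{6}$$

Lemma 1 and the cosine rule now yield

$$l_2=L(\hat\theta),\qquad l_i=l_2\cos\hat\theta+\sqrt{d_i^2-l_2^2\sin^2\hat\theta}\quad(i=0,1), \tag{7}$$

the other root for $l_i$ being negative. Subtracting the equations $|s-p_i|^2=l_i^2$ from one another gives a nonsingular linear system for $s$ in the plane of the terminals. Therefore $\hat\theta$ determines $s$.

## 3 Degenerate cases

The *critical angles* at $p_0,p_1,p_2$ are

$$\varphi=\Theta(d_0),\qquad \omega=\Theta(d_1),\qquad \psi=2\pi-2\Theta(0).$$

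We say that $p_0$, $p_1$ or $p_2$ *passes its test* if $\lambda\ge\varphi$, $\mu\ge\omega$ or $\nu\ge\psi$, respectively. The critical angles are obtuse, so at most one terminal passes.

**Lemma 2** *A terminal that is a discounted Steiner point passes its test.*

*Proof* Give the terminals the weights $1,1,w(l_2)$. At an optimal terminal, the weighted sum of the other two vectors $\mathbf u_i$ has length at most that terminal's weight. Otherwise, by (3), a short step opposite to this sum would increase the NPV.

At $p_1$ the condition is $|\mathbf u_0+w(d_1)\mathbf u_2|\le1$, that is, $\cos\mu\le-w(d_1)/2$, or $\mu\ge\omega$. The case of $p_0$ is symmetric. At $p_2$ it is $2\cos(\nu/2)=|\mathbf u_0+\mathbf u_1|\le w(0)$, or $\nu\ge\psi$. □

## 4 The discounted Steiner point algorithm

Let $f=\Theta\circ L$, which maps $I$ into itself. By (4) and (7), the angle at a non-terminal discounted Steiner point is a fixed point of $f$. In our notation the algorithm of [3] reads as follows.

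**Algorithm 1 (DSPA)**

1. If a terminal passes its test, return it.
2. Otherwise set $\theta_0=2\pi/3$, and compute $\theta_{n+1}=f(\theta_n)$ until $|\theta_{n+1}-\theta_n|$ is below a given tolerance.
3. Use $\theta_{n+1}$ for $\hat\theta$ and $L(\theta_n)$ for $l_2$. Recover $l_0,l_1$ from (7), and then the junction and its NPV.

## 5 Uniqueness and convergence

The proof rests on one estimate.

**Lemma 3** *Let $s$ be a non-terminal discounted Steiner point, with angle $\hat\theta$ and $l_2=|sp_2|$. For every $\theta\in I$,*

$$|L(\theta)-l_2|\,\sin\theta\le H\,|\theta-\hat\theta|.$$

*Proof* Put $y=l_2\sin\hat\theta$ and $\delta=\hat\theta-\theta$, and assume $\delta\ne0$. To apply Lemma 1 at $\theta$, we must share an increment $2\delta$ between the angles $\gamma_0,\gamma_1$ of (6). For $0\le\tau\le1$ and $i=0,1$, let

$$c_i(\tau)=\frac{d_i\sin(\gamma_i+2\tau\delta)-y}{\delta}=2d_i\cos(\gamma_i+\tau\delta)\,\frac{\sin\tau\delta}{\delta}.$$

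The cosine is positive, because $-\pi/6<\gamma_i+\tau\delta\le\gamma_i+\hat\theta-\pi/2<\pi/2$. Hence

$$0\le c_i(\tau)\le2\tau d_i .$$

In particular, $c_0(\tau)-c_1(1-\tau)$ is nonpositive at $\tau=0$ and nonnegative at $\tau=1$. By the intermediate value theorem, $c_0(\tau)$ and $c_1(1-\tau)$ have a common value $c$ for some $\tau$. Then $c/d_0+c/d_1\le2\tau+2(1-\tau)=2$. Lemma 1, with $g_0=\gamma_0+2\tau\delta$ and $g_1=\gamma_1+2(1-\tau)\delta$, therefore gives

$$L(\theta)\sin\theta=|y+c\delta|,\qquad 0\le c\le H.$$

Since the sine is decreasing and 1-Lipschitz on $I$, we also have

$$l_2\sin\theta=y+c'\delta,\qquad 0\le c'\le l_2 .$$

Finally, $l_2\le\min(d_0,d_1)\le H$, because $d_i$ is opposite the obtuse angle of the triangle $p_isp_2$. So $c$ and $c'$ both lie in $[0,H]$, and $|L(\theta)-l_2|\sin\theta\le|c-c'|\,|\delta|\le H|\delta|$. □

**Theorem 2** *Suppose that $q=H\ln r/(6D)<1$, as is the case under (1). Then the discounted Steiner point $s$ is unique, and the following hold.*

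(I) *If a terminal passes its test, then $s$ is that terminal.*

(II) *Otherwise $s$ is interior to the triangle, and its angle $\hat\theta$ is the only fixed point of $f$ in $I$. For every $\theta_0\in I$, the iterates $\theta_{n+1}=f(\theta_n)$ satisfy*

$$|\theta_n-\hat\theta|\le q^n\,|\theta_0-\hat\theta|,$$

*and the junctions computed from them converge to $s$.*

*Proof* Suppose first that every discounted Steiner point is a terminal. Each passes its test by Lemma 2, and at most one terminal can pass. So the point is unique and we are in case (I).

Now suppose that some discounted Steiner point $s$ is not a terminal, and let $\hat\theta=\Theta(l_2)$ be its angle. The sine is at least $\sqrt3/2$ on $I$, and $w'=-aw(1-w)$, so

$$|\Theta'|=\frac{a\,w(1-w)}{2\sin\Theta}\le\frac{a}{4\sqrt3}.$$

By Lemma 3, for all $\theta\in I$,

$$|f(\theta)-\hat\theta|=|\Theta(L(\theta))-\Theta(l_2)|\le\frac a{4\sqrt3}\cdot\frac{2H}{\sqrt3}\,|\theta-\hat\theta|=q\,|\theta-\hat\theta|. \tag{8}$$

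This gives the error bound and shows that $\hat\theta$ is the only fixed point. Since the angle determines the point, $s$ is the only non-terminal discounted Steiner point. The computed junctions converge to $s$ because the formulas in Step 3 are continuous near the optimal values.

It remains to show that no terminal passes its test, for then no terminal is optimal, by Lemma 2.

If $\nu\ge\psi$, put $\theta=\pi-\nu/2$. By (6), $\hat\theta<\theta\le\Theta(0)$, so $\theta\in I$. Since $L(\theta)=0$, we get $\hat\theta<\theta\le f(\theta)$, contradicting (8).

If $\mu\ge\omega$, note that $\hat\theta=\angle p_0sp_2>\pi-\lambda-\nu=\mu$, so $\mu\in I$. Lemma 1 with $g_0=\lambda$ and $g_1=\pi-\mu$ gives $L(\mu)=d_1$. Thus $f(\mu)=\omega\le\mu<\hat\theta$, again contradicting (8). The case $\lambda\ge\varphi$ is symmetric. □

## 6 Numerical and limiting examples

This section is not needed for the proof. Table 1 evaluates $q$ for the two data sets of [3, Section 6]. In both, Theorem 2 guarantees an angular error below $10^{-6}$ radians after three iterations.

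**Table 1** Guaranteed convergence factor at a discount rate of 10% p.a.

| Case | $d_0$ / m | $d_1$ / m | $H$ / m | $D$ / m p.a. | $q$ |
|---|---|---|---|---|---|
| 1 | 1281 | 1000 | 1123 | 1560 | 0.0114 |
| 2 | 1275 | 992 | 1116 | 2000 | 0.0089 |

Two limiting examples explain the form of Theorem 2.

*The tests need a size condition.* Take $a>0$ and a triangle with $\psi\le\nu<\pi$, and dilate it. The terminal $p_2$ continues to pass its test. However,

$$NPV(p_2)+\frac Ca=\Bigl(V_1+V_2+\frac Ca\Bigr)e^{-a(d_0+d_1)},\qquad NPV(p_1)+\frac Ca>V_1e^{-ad_2}.$$

Since $d_2<d_0+d_1$, the point $p_1$ is eventually better than $p_2$. Hence [3, Lemma 5], which states the test at $p_2$ without a size restriction, requires a hypothesis such as (2).

*The map $f$ need not be a contraction on all of $I$.* Fix $a>0$, $d_1=1/a$ and $\mu\in(\pi/2,\omega)$, and let $d_2\to0$. No terminal passes its test, and (1) eventually holds. The value $L(\pi/2)=d_1\sin\mu$ stays fixed, while (5) gives

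$$L'(\pi/2)=\frac{2\,(d_0d_1\cos\nu-d_1^2\sin^2\mu)}{d_2}\sim\frac{2d_1^2\cos^2\mu}{d_2}\to+\infty .$$

Hence $|f'(\pi/2)|\to\infty$. The argument in [3] for $L'<0$, and so for $|f'|<1$, applies to angles realized by a point inside the triangle. Inequality (8) compares $\theta$ only with $\hat\theta$, and holds throughout $I$.

## 7 Conclusion

For three terminals and straight edges, the condition $H\ln r<6D$ ensures that the discounted Steiner point is unique, that the terminal tests are correct, and that in the remaining case the iteration converges geometrically from every starting angle in $[\pi/2,2\pi/3]$. This includes every instance satisfying the condition of [3]. Beyond the first-order conditions, all three conclusions come from inequality (8). It would be interesting to know whether a similar estimate holds with a gradient constraint or with several junctions.
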